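\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Pigeonhole Proof That \\ Optimal Feature Highlighting Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that shows a decision-maker one feature of a case communicates through both the value it shows and its choice of feature. \citet{guo2026} proves that optimizing this choice for a \emph{sophisticated} agent, who reads both channels, is NP-hard even when all features are binary. That proof embeds Euclidean $2$-means clustering and blocks the unwanted signals with gadget states and penalties. We prove the same theorem by counting. States are the edges of disjoint copies of a graph, numbered in binary, and the agent has to name an endpoint of the realized edge. The unwanted signals are fewer than the copies, so an agent who never errs has found a small vertex cover of some copy. The only result we use is the NP-completeness of vertex cover. The argument also excludes every multiplicative approximation, and it adapts to logarithmically many features and to squared-error recovery of the feature vector.
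\end{abstract}

\section{Introduction}

A person who has no time to read a whole case file may rely on an algorithm to point out the entry that matters most. If the person knows how the algorithm works, then the position of that entry is a message too, whatever the entry says. Designing the algorithm then resembles designing a code with few codewords.

In this article, we give a short proof that this design problem is intractable. The result is the main hardness theorem of \citet[Theorem~1]{guo2026}: finding an optimal highlighting policy for a sophisticated agent, or its value, is NP-hard even if features are binary and at most one may be shown.

The obstacle to a reduction is a mismatch between two counts. With $d$ features, the algorithm can always send any of $d$ messages by choosing an index. But some features have to vary, since states are distinct feature vectors, and their values create surplus signals. The original proof removes this surplus. It adds $2d-1$ gadget states, each with its own action and designated signal, and imposes a large penalty for wrong actions. Three claims then establish that the gadgets use up all signals but two, and the remaining problem is identified with Euclidean $2$-means clustering.

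We leave the surplus in place and outnumber it. Labeling $m$ copies of a graph with $m$ edges takes only about $2\log_2 m$ varying features. If we supply $K$ indices per copy, the surplus is too small to give every copy a $(K+1)$st signal. The proof therefore needs no gadget states, no penalty, no analysis of which states share a signal, and no hardness result for clustering. It uses one kind of state, one kind of action, and a zero--one loss.

The remaining sections proceed as follows. Section~\ref{sec:literature} credits the ideas we build on, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:complexity} states the theorem and outlines the reduction. Section~\ref{sec:extensions} gives two variants that the main proof does not depend on, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Related Literature}\label{sec:literature}

We combine a standard view of limited signaling as a covering problem with a standard way of amplifying an additive gap.

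\subsection{Feature Highlighting and Feature Selection}

The closest work is \citet{guo2026}, to which the model and the NP-hardness theorem are due. Its proof, which rests on the hardness of $2$-means \citep{aloise2009}, is the only earlier one we know. We keep two of its ideas: counting the signals available at bandwidth one, and writing a state as leading zeros followed by a binary label. That the selected index can carry a message is shown in its Examples~1 and~2, and was observed for learned feature selectors by \citet{jethani2021}. \citet{guan2026} reduces vertex cover to a different problem in AI-assisted decisions, namely choosing a single subset of correlated features.

\subsection{Information Design with Few Signals}

\citet[Section~4.4]{dughmi2014} reduces maximum coverage to signaling in auctions with a bounded number of signals. \citet{dughmi2016} proves hardness of persuasion with few signals through a guessing game whose states are the edges of a hypergraph. Our correspondence between signals and members of a cover follows this line of work. In those reductions the number of signals is a free parameter, whereas in highlighting it is dictated by the features that also distinguish the states. \citet{hoefer2021} studies persuasion in which the feasible signals depend on the state through general evidence constraints.

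\subsection{Reductions from Graph Problems}

Taking disjoint copies of an instance to overwhelm an additive error is a textbook device \citep[Chapter~6]{garey1979}. Our contribution is to see that the surplus signals are such an additive error. For the extension to squared loss we also borrow from \citet{awasthi2015}, which represents the edges of a triangle-free graph by incidence vectors so that the cheapest clusters are stars.

\section{A Model of Feature Highlighting}\label{sec:model}

We use the model of \citet{guo2026} with a finite state space. The state is a feature vector $X=(X_1,\dots,X_d)$ drawn from a prior $\P$ whose support $\X$ has $n$ elements.

\paragraph{Highlighting policy.}
A policy $\sigma$ of bandwidth $k$ assigns to each $x\in\X$ a set $I=\sigma(x)\subseteq\{1,\dots,d\}$ with $|I|\le k$. The agent receives the \emph{signal} $(I,x_I)$, which lists the chosen indices and their values.

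\paragraph{Belief formation and decision.}
There is an action set $A$ and a loss $\ell:A\times\X\to\R$. The sophisticated agent knows $\P$ and $\sigma$, and answers the signal $(I,x_I)$ with a Bayes action
\[
\hat a(I,x_I)\in\argmin_{a\in A}\ \E\bigl[\ell(a,X)\mid \sigma(X)=I,\ X_I=x_I\bigr].
\]
We fix one Bayes action for each signal. Which one is immaterial for the expected loss.

\paragraph{Design objective.}
Given $(\P,A,\ell)$, the designer chooses $\sigma$ to minimize the risk
\[
R^S(\sigma)=\E\bigl[\ell\bigl(\hat a(\sigma(X),X_{\sigma(X)}),\,X\bigr)\bigr].
\]

\section{Computational Complexity}\label{sec:complexity}

We now state the result. Its first part is Theorem~1 of \citet{guo2026}, and its second part is the sharper form that our reduction delivers.

\begin{theorem}[NP-hardness of sophisticated highlighting]\label{thm:main}
Let the agent be sophisticated and let $k=1$. Given $(\P,A,\ell)$, computing a policy in $\argmin_\sigma R^S(\sigma)$ and computing the value $\min_\sigma R^S(\sigma)$ are both NP-hard (in $n$ and $d$), even when $\X\subseteq\{0,1\}^d$.

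In fact, it is NP-hard to decide whether $\min_\sigma R^S(\sigma)=0$ when, in addition, $\P$ is uniform, $|A|\le 2n$, and $\ell$ is given as a table of zeros and ones.
\end{theorem}

\begin{proof}[Proof sketch]
To test whether a graph with $m\ge8$ edges has a vertex cover of size at most $K$, take $m$ disjoint copies and number their $m^2$ edges in binary with $d=mK$ digits. These vectors are the states, and the agent must name an endpoint of the realized edge. If each copy has a cover of size $K$, then the highlighted index alone can name an endpoint. Conversely, at most $m-2$ digits vary, so there are fewer than $m(K+1)$ signals. An agent who never errs thus covers some copy with at most $K$ vertices.
\end{proof}

Since the reduction separates zero from positive risk, it has two further consequences.

\begin{remark}[Approximation and randomization]
A policy whose risk is within any finite factor of the optimum has risk zero exactly when the optimum is zero, so finding one is NP-hard as well. Theorem~\ref{thm:main} also holds for randomized policies, because randomization creates no new signals and the proof counts all signals that any state could send.
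\end{remark}

\section{Extensions}\label{sec:extensions}

The instances of \citet{guo2026} have two properties that are not part of the theorem's statement: the number of features is logarithmic, and the loss is quadratic away from the gadgets. We show that copying can accommodate each of these in turn.

\subsection{Logarithmically Many Features}

The copies only have to outnumber the surplus signals, so logarithmically many suffice. To make $d$ logarithmic too, we start from a covering problem that is hard for a constant budget.

\begin{proposition}[Hardness with few features]\label{prop:log}
For $k=1$, binary features, and a uniform prior, computing an optimal policy or the optimal value is NP-hard even when $d=O(\log n)$. In the hard instances, actions are matchings of a given graph, and Bayes actions can be computed in polynomial time.
\end{proposition}

\subsection{Recovery of the Feature Vector}

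The examples and the binary analysis in \citet{guo2026} use the recovery loss $\|a-x\|_2^2$. The original reduction does not cover this loss, since it relies on penalties and on targets that are unrelated to the features. A quantitative version of our count does cover it.

\begin{proposition}[Hardness of recovery]\label{prop:recovery}
For $k=1$, binary features, and a uniform prior, computing an optimal policy or the optimal value is NP-hard even when $A=\R^d$ and $\ell(a,x)=\|a-x\|_2^2$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Highlighting for a sophisticated agent is hard because the highlighted index can point into a menu of actions, and choosing that menu is a covering problem. When few features vary, their values lengthen the menu only slightly, and copying the instance makes the difference irrelevant. The hardness thus comes from the agent's attention to \emph{which} feature is shown.

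\appendix
\section*{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from vertex cover.

\medskip\noindent\textbf{Source problem.}
Given a graph $G$ with $m$ edges and an integer $K$, it is NP-complete to decide whether some set of at most $K$ vertices contains an endpoint of every edge \citep{karp1972}. Deleting isolated vertices and setting aside trivial instances, we assume that $m\ge8$ and $1\le K\le m$.

\medskip\noindent\textbf{Construction.}
Let $H$ consist of $m$ disjoint copies of $G$, and let $d=mK$. Number the $n=m^2$ edges of $H$ from $0$ to $n-1$. Since $m^2\le2^{m-2}$ for $m\ge8$, these numbers fit into $r=m-2$ binary digits. Identify each edge with its number, padded with leading zeros to a vector in $\{0,1\}^d$. Let $\P$ be uniform on these $n$ states, let $A$ be the vertex set of $H$, and let
\[
\ell(a,x)=
\begin{cases}
0,&\text{if $a$ is an endpoint of $x$},\\
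1,&\text{otherwise}.
\end{cases}
\]
We show that $\min_\sigma R^S(\sigma)=0$ if and only if $G$ has a vertex cover of size at most $K$.

\medskip\noindent\textbf{Completeness.}
If $G$ has such a cover, then $H$ has a cover $v_1,\dots,v_d$, with repetitions allowed. At each edge $x$, highlight an index $j$ such that $v_j$ is an endpoint of $x$. After any signal with index $j$, the action $v_j$ has posterior expected loss zero, and hence so does the Bayes action. The risk is zero.

\medskip\noindent\textbf{Soundness.}
If $R^S(\sigma)=0$, then the agent names an endpoint at every edge, so the actions played form a vertex cover of $H$. There is one action per signal. Counting the empty signal, one signal for each leading zero, and two for each other digit, the number of signals is at most
\begin{equation}\label{eq:count}
1+(d-r)+2r=d+r+1.
\end{equation}
This equals $m(K+1)-1$. One of the $m$ copies therefore contains at most $K$ vertices of the cover, and these cover that copy of $G$.

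\medskip\noindent\textbf{Polynomial-time reduction.}
We have $n=m^2$, $d\le n$, and $|A|\le2n$, so the instance can be written down in polynomial time. Hence deciding whether the optimal value is zero, and thus computing it, is NP-hard. An optimal policy yields that value in polynomial time: group the states by signal and try every action on each group. So computing an optimal policy is NP-hard too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
It is NP-complete to decide whether the edge set of a cubic graph $G$ is a union of three matchings \citep{holyer1981}. Let $G$ have $m$ edges, and let $t=O(\log m)$ be the least positive integer with $tm\le2^{t-2}$. Take $t$ disjoint copies of $G$. Number their $n=tm$ edges with $r=t-2$ binary digits and pad with zeros to length $d=3t=O(\log n)$. The prior is uniform on these states. An action is a nonempty matching within a single copy. Its loss is $0$ if it contains the realized edge and $1$ otherwise.

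If three matchings cover $G$, then $d$ actions cover all states, and highlighting the index of an action that contains the state gives risk zero. Conversely, if the risk is zero, then the actions played cover all states. By \eqref{eq:count} there are at most $4t-1$ of them, so some copy is covered by at most three matchings.

A Bayes action is the heaviest of the maximum-weight matchings of the $t$ copies, with posterior probabilities as weights. Maximum-weight matchings can be computed in polynomial time \citep{edmonds1965}. In particular, an optimal policy again yields the optimal value in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
Call two distinct edges \emph{adjacent} if they share an endpoint, and call a nonempty set of edges a \emph{star} if they all share one. In a triangle-free graph, pairwise adjacent edges form a star, since the only edge that could meet both $uv$ and $uw$ without containing $u$ is $vw$.

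\medskip\noindent\textbf{Source problem.}
Vertex cover is NP-complete on triangle-free graphs. Indeed, subdividing every edge twice removes all triangles and raises the minimum size of a cover by exactly the original number of edges \citep{poljak1974}. Let $G$ be triangle-free with $m\ge8$ edges and $\nu\le2m$ vertices, and let $1\le K\le m$.

\medskip\noindent\textbf{Construction.}
Let $q$ be the least positive integer for which $t=2^q$ and $r=\nu+3q$ satisfy
\begin{equation}\label{eq:copies}
t-(r+1)>(r+1)\,m\,(K+1).
\end{equation}
Then $t=O(m^3)$. Let $H$ consist of $t$ disjoint copies of $G$, each with its own $q$-bit label, and put $n=tm$ and $d=tK>r$. The state for an edge of $H$ consists of the incidence vector in $\{0,1\}^\nu$ of the underlying edge of $G$, three repetitions of the label of its copy, and $d-r$ zeros. The prior is uniform. Two distinct states have squared distance $2$ if they are adjacent in $H$, and at least $3$ otherwise.

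A policy partitions the states by signal into $N$ nonempty cells, and $N\le d+r+1$ by \eqref{eq:count}. On a cell $C$, the Bayes action is the mean $\mu_C$. Let $p(C)$ be the number of unordered pairs of distinct, non-adjacent edges in $C$. Then
\[
\sum_{x\in C}\|x-\mu_C\|_2^2
=\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|x-y\|_2^2
\ \ge\ |C|-1+\frac{p(C)}{|C|},
\]
with equality if $C$ is a star. Summing over cells gives
\begin{equation}\label{eq:risk}
nR^S(\sigma)\ \ge\ n-N+\sum_C\frac{p(C)}{|C|},
\end{equation}
with equality if all cells are stars. We show that $n\min_\sigma R^S(\sigma)\le n-d$ if and only if $G$ has a vertex cover of size at most $K$.

\medskip\noindent\textbf{Completeness.}
Such a cover partitions the edges of $G$ into at most $K$ stars. Since $K\le m$, we can split these into exactly $K$ stars. This partitions the edges of $H$ into $d$ stars. Highlight index $j$ on the $j$th star. The revealed values may split stars further, but all cells are stars and $N\ge d$. Hence $nR^S(\sigma)=n-N\le n-d$.

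\medskip\noindent\textbf{Soundness.}
Suppose that $G$ has no such cover, and fix any policy. Call a cell \emph{bad} if it is not a star, and let $b$ be the number of copies that meet a bad cell. Each of the other $t-b$ copies is partitioned into at least $K+1$ stars, so
\[
(t-b)(K+1)\le N\le tK+r+1.
\]
Thus $b(K+1)\ge t-(r+1)$, and \eqref{eq:copies} gives $b>(r+1)m$.

A bad cell $C$ that meets exactly $c$ copies has $p(C)/|C|\ge c/m$. For $c=1$, this holds because $p(C)\ge1$ and $|C|\le m$. For $c\ge2$, each edge of $C$ is non-adjacent to at least $c-1$ others, so $p(C)/|C|\ge(c-1)/2\ge c/4\ge c/m$. The sum in \eqref{eq:risk} is therefore at least $b/m>r+1$. Since $N\le d+r+1$, we obtain $nR^S(\sigma)>n-d$.

\medskip\noindent\textbf{Polynomial-time reduction.}
Both $n$ and $d$ are $O(m^4)$, and the instance can be written down in polynomial time. The risk of a given policy can be computed exactly from its cell means in polynomial time. Hence either the optimal value or an optimal policy decides the vertex cover instance.
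\end{proof}

\end{document}
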